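\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\I}{\mathcal I}

\begin{document}

\title{\bf A Short Proof of the Oracle Property\\ of the Phylogenetic LASSO}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The phylogenetic LASSO of Rush, Lee, Mio and Kim selects microbiome covariates by factoring each regression coefficient along a taxonomy. The resulting penalty has no closed form in general. We show that it lies between a weighted LASSO penalty and a weighted bridge penalty which are tangent to each other, and deduce the oracle property from one comparison of objective values. Only the number of nonzero coefficients needs to be $o(n^{1/5})$. The proof also finds the asymptotic bias exactly. This bias need not vanish at the tuning $\lambda_n\asymp n^{-1/2}$ used in the original argument, and we give a necessary and sufficient condition for it to do so.
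\end{abstract}

\section{Introduction}

Covariates obtained by sequencing a microbiome come with a classification into genera, families and higher taxa. Rush, Lee, Mio and Kim \cite{rush} built this classification into a penalized likelihood, the phylogenetic LASSO or $\Phi$-LASSO, which extends the hierarchical LASSO of Zhou and Zhu \cite{zhou} to any number of levels. Their main result, \cite[Theorem 6.10]{rush}, concerns taxonomies with an extra level of singletons. It asserts that if the number of parameters satisfies $p_n^5=o(n)$, then some local maximizer is $\sqrt{n/p_n}$-consistent, selects the true model, and has the limit law of the maximum likelihood estimator in that model.

Related results are known for penalties that are sums over coordinates, see \cite{knight}, \cite{fan}, \cite{huang} and \cite{kinoshita}, and for an adaptively weighted penalty with one level of groups \cite{zhou}. In all of these the penalty is an explicit function. For the $\Phi$-LASSO, the only earlier argument we know is that of \cite{rush}. It analyses the factorization through the Karush--Kuhn--Tucker conditions, inverts the Jacobian of a polynomial map, and follows \cite{fan} in expanding the likelihood three times, for consistency, sparsity and normality in turn.

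In this paper the arithmetic--geometric mean inequality replaces the analysis of the polynomial map. Sparsity becomes a deterministic fact, and existence, rate and limit law come from a single expansion. The proof consists of Appendices \ref{app:lemmas}, \ref{app:local} and \ref{app:oracle}, and uses no result of \cite{rush}.

The statement itself needs some care. Theorem 6.10 of \cite{rush} does not specify the tuning parameter $\lambda_n$, and its proof inherits $\lambda_n\asymp n^{-1/2}$ from the preceding theorem. With that tuning the assertion is false, already for one normal mean. Theorem \ref{thm:oracle} gives the correct limit at that tuning, and the asserted conclusion for smaller $\lambda_n$. To rule out false zeros it uses the customary lower bound on the nonzero coefficients. A supplement, Proposition \ref{prop:small}, removes this bound when $\lambda_n$ is small enough.

Several ingredients are borrowed. The identity $d_\tau=\sum_{j\in\tau}a_j$ below is the mass equilibrium of \cite[Lemma 6.2]{rush}, which we reprove by rescaling. Rescaling and the mean inequality are standard for product parametrizations \cite{hoff,kolb}. Lemma \ref{lem:delete} carries over to taxonomies a known property of bridge penalties, see \cite{zhang} and \cite{chen}, and solving the penalized problem on the true support first is a familiar device, used for instance in \cite{bradic}. Comparison with the maximizer of a quadratic is the method of \cite{hjort}, which we use in the Lipschitz form of \cite[Section 4.4]{bonnans}. The moment calculations for the likelihood are those of \cite{fan}. Our contribution is the two-sided bound (\ref{eq:sandwich}), for arbitrary taxonomies, and the short route it opens.

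Section \ref{sec:model} defines the estimator. Section \ref{sec:theory} states the results and examines their hypotheses. Proofs are collected in Appendix \ref{app:proofs}.

\section{Penalized likelihood and the $\Phi$-LASSO}\label{sec:model}

The hierarchical LASSO writes a coefficient as the product of a group factor and an individual factor, and penalizes both. The $\Phi$-LASSO uses one group factor from each of $T\ge1$ levels. Throughout, $T$ is fixed and $m=T+1$.

\begin{definition}
A {\bf taxonomy} is a list of $T$ partitions of $\{1,\dots,p\}$, called {\bf levels}, which need not be nested. Their blocks are the {\bf taxa}, and blocks of different levels count as different taxa. A {\bf factorization} $(D,\alpha)$ of $\beta\in\R^p$ consists of numbers $d_\tau\ge0$, one for each taxon, and a vector $\alpha\in\R^p$ such that $\beta_j=\alpha_j\prod_{\tau\ni j}d_\tau$ for all $j$.
\end{definition}

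In \cite{rush} the factors $\alpha_j$ are regarded as a level $T+1$ of singletons. The extra level required there for the oracle property means that one of our $T$ partitions also consists of singletons. We then say that the taxonomy has a {\it singleton level}.

Given a log-likelihood $\ell_n$ and $\lambda_n>0$, the $\Phi$-LASSO criterion is
\begin{equation}\label{eq:Q}
Q_n(\beta)=\ell_n(\beta)-n\lambda_nP(\beta),\qquad
P(\beta)=\min_{(D,\alpha)}\frac1m\Big(\sum_\tau d_\tau+\|\alpha\|_1\Big),
\end{equation}
where the minimum is over factorizations of $\beta$. This is criterion (6.1) of \cite{rush}. The pairs $(D,\alpha)$ of cost at most $c$ form a compact set, and $\beta$ depends continuously on $(D,\alpha)$. Hence the minimum is attained, and $P$ is lower semicontinuous because the sets $\{P\le c\}$ are compact. We call a minimizing factorization {\it optimal}.

\section{Theoretical Results}\label{sec:theory}

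We write $\|\cdot\|$ for the Euclidean and operator norms, $'$ for transpose, $\leadsto$ for convergence in distribution, and $x\circ\beta$ for the coordinatewise product. For an index set $S$, we identify $\R^S$ with the vectors vanishing off $S$ and write $\beta_S$ for the projection of $\beta$ onto $\R^S$.

The first lemma contains everything we need to know about the penalty.

\begin{lemma}[Tangent bounds]\label{lem:tangent}
Let $(D,\alpha)$ be an optimal factorization of $\beta$, and put $a_j=|\alpha_j|$. Then
\begin{equation}\label{eq:balance}
d_\tau=\sum_{j\in\tau}a_j,\qquad P(\beta)=\sum_ja_j,\qquad a_j\le|\beta_j|^{1/m}.
\end{equation}
For every $x\in\R^p$,
\begin{equation}\label{eq:sandwich}
\sum_ja_j\big(|x_j|^{1/m}-1\big)\ \le\ P(x\circ\beta)-P(\beta)\ \le\ \frac1m\sum_ja_j\big(|x_j|-1\big),
\end{equation}
and consequently
\begin{equation}\label{eq:linear}
\Big|P(x\circ\beta)-P(\beta)-\frac1m\sum_ja_j(x_j-1)\Big|\le\sum_ja_j(x_j-1)^2.
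\end{equation}
\end{lemma}

The second lemma lets us discard any collection of taxa before maximizing.

\begin{lemma}[Deletion of taxa]\label{lem:delete}
Suppose that the complement of $S$ is a union of taxa. Let $\hat\beta$ be a local maximizer of $Q_n$ on $\R^S$, and let $\ell_n$ be continuously differentiable near $\hat\beta$ in $\R^p$. Then $\hat\beta$ is a local maximizer of $Q_n$ on $\R^p$.
\end{lemma}

This explains the singleton level: it makes every index set a union of taxa.

\subsection{LAN conditions and the Oracle}

For each $n$, let $V_i=(X_i,Y_i)$, $i\le n$, be independent with common density $f_n(\cdot\,;\beta^0)$, where $\beta^0\in\R^p$, and let $\ell_n(\beta)=\sum_i\log f_n(V_i;\beta)$. The dimension $p$, the taxonomy and $\beta^0$ may depend on $n$. We use the following parts of the local asymptotic normality (LAN) conditions of \cite{rush}. The constants do not depend on $n$ or on the indices, and the derivatives in (A1) and (A2) are taken at $\beta^0$.

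\begin{itemize}
\item[(A1)] The score $\nabla\log f_n$ has mean zero and covariance $\I=-\E\nabla^2\log f_n$.
\item[(A2)] The eigenvalues of $\I$ lie in $[C_1,C_2]$, where $C_1>0$. Moreover $\E[(\partial_j\log f_n)^2(\partial_k\log f_n)^2]\le C_3$ and $\E[(\partial_j\partial_k\log f_n)^2]\le C_4$.
\item[(A3)] On an open set $\omega_n\ni\beta^0$, the function $\log f_n(V_1;\cdot)$ is almost surely three times differentiable, with $|\partial_j\partial_k\partial_l\log f_n|\le M_{jkl}(V_1)$ and $\E M_{jkl}^2\le C_5$.
\end{itemize}
We read (A3) as it is used in the proofs of \cite{rush}, in agreement with condition (G) of \cite{fan}. Thus the bound concerns $\log f_n$, and $\omega_n$ is large enough for the Taylor expansions: for each $K$ it eventually contains the ball of radius $K\sqrt{p/n}$ about $\beta^0$.

Let $\A$ be the support of $\beta^0$, and put $s=|\A|$ and $b_n=\min_{j\in\A}|\beta_j^0|$. We assume $s\ge1$, since otherwise Lemma \ref{lem:delete} shows that $\beta^0=0$ is itself a local maximizer. Write $\I_S$ for the $S\times S$ block of $\I$, so that $\I_\A$ is the Fisher information of the true submodel. As usual, in asymptotic statements a local maximizer means a random vector that is one with probability tending to one.

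\begin{definition}
A sequence $\hat\beta_n$ has the {\bf oracle property} if $\|\hat\beta_n-\beta^0\|=O_p(\sqrt{p/n})$, its support is $\A$ with probability tending to one, and
\begin{equation}\label{eq:normal}
\sqrt n\,A_n\I_\A^{1/2}(\hat\beta_{n\A}-\beta^0_\A)\leadsto N(0,\Sigma)
\end{equation}
for every fixed $r$ and every sequence of $r\times s$ matrices with $A_nA_n'\to\Sigma$.
\end{definition}

Let $a_j^0$ be the weights of Lemma \ref{lem:tangent} at $\beta^0$, and set
\[
g_n=\Big(\frac{a_j^0}{m\beta_j^0}\Big)_{j\in\A},\qquad h_n=\max_{j\in\A}\frac{a_j^0}{(\beta_j^0)^2}.
\]
By (\ref{eq:linear}), $g_n$ is the gradient of $P$ on $\R^\A$ at $\beta^0$. Our condition on the tuning is
\begin{itemize}
\item[(B)] $\sqrt n\,\lambda_n\|g_n\|=O(\sqrt s)$ and $s\lambda_nh_n\to0$.
\end{itemize}
Whatever $\beta^0$ is, (B) holds for small enough $\lambda_n$. By (\ref{eq:balance}),
\begin{equation}\label{eq:gh}
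\|g_n\|\le\sqrt s\,b_n^{1/m-1},\qquad h_n\le b_n^{1/m-2}.
\end{equation}
So (B) also holds for all $\lambda_n=O(n^{-1/2})$ when $\liminf b_n>0$ and $s^2=o(n)$.

We first record a counterpart of \cite[Theorems 6.6 and 6.9]{rush}. The oracle property will not depend on it.

\begin{theorem}[Consistency and taxon selection]\label{thm:taxa}
Assume {\rm(A1)--(A3)}, {\rm(B)} and $p^4=o(n)$. For any taxonomy, $Q_n$ has a local maximizer with $\|\hat\beta_n-\beta^0\|=O_p(\sqrt{p/n})$ that vanishes on every taxon on which $\beta^0$ vanishes. If $b_n\sqrt{n/p}\to\infty$, then with probability tending to one it vanishes on no other taxon.
\end{theorem}

\begin{theorem}[Oracle Property]\label{thm:oracle}
Assume {\rm(A1)--(A3)}, {\rm(B)} and $s^5=o(n)$, and let the taxonomy have a singleton level. Then $Q_n$ has a local maximizer with $\|\hat\beta_n-\beta^0\|=O_p(\sqrt{s/n})$ and the following properties.
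\begin{itemize}
\item[{\rm(i)}] It vanishes off $\A$. If $b_n\sqrt{n/s}\to\infty$, its support is $\A$ with probability tending to one.
\item[{\rm(ii)}] For $r\times s$ matrices with $A_nA_n'\to\Sigma$,
\begin{equation}\label{eq:biased}
\sqrt n\,A_n\I_\A^{1/2}\big(\hat\beta_{n\A}-\beta^0_\A+\lambda_n\I_\A^{-1}g_n\big)\leadsto N(0,\Sigma).
\end{equation}
The limit $(\ref{eq:normal})$ holds for all such sequences $A_n$ if and only if $\sqrt n\,\lambda_n\|g_n\|\to0$.
\end{itemize}
\end{theorem}

Since $s\le p$, the growth condition follows from the condition $p^5=o(n)$ of \cite{rush}. The bounds (\ref{eq:gh}) give an explicit range of tunings when the nonzero coefficients stay away from zero, as is assumed in \cite{zhou}.

\begin{corollary}
Assume {\rm(A1)--(A3)}, $s^5=o(n)$, $\liminf b_n>0$ and a singleton level. If $0<\lambda_n=o((ns)^{-1/2})$, then $Q_n$ has a local maximizer with the oracle property.
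\end{corollary}

When every level consists of singletons, (\ref{eq:balance}) gives $P(\beta)=\sum_j|\beta_j|^{1/m}$, so these bridge penalties are included.

\subsection{The role of the hypotheses}

In the following three examples, $Y_i$ is normal with mean $\beta^0$ and identity covariance, $\bar Y$ is the sample mean, and $\lambda_n=n^{-1/2}$. All hypotheses of \cite[Theorem 6.10]{rush} hold.

\medskip\noindent{\it The bias cannot be omitted.} If $p=1$, then $P(\beta)=|\beta|^{1/m}$, and a nonzero local maximizer solves
\begin{equation}\label{eq:example}
\bar Y=\beta+\frac{\operatorname{sign}(\beta)\,|\beta|^{1/m-1}}{m\sqrt n}.
\end{equation}
For $\beta^0=1$, every consistent local maximizer therefore has $\sqrt n(\hat\beta_n-1)\leadsto N(-1/m,1)$, and (\ref{eq:normal}) fails. This bias of bridge estimators is known from \cite{knight} and \cite{fan}. It is lost in the last proof of \cite{rush}, where the gradient of the penalty is estimated without its factor $n\lambda_n$.

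\medskip\noindent{\it At this tuning a signal condition is needed.} Treating $|\beta|\ge n^{-1/3}$ and $|\beta|<n^{-1/3}$ separately, we see that (\ref{eq:example}) forces $|\bar Y|\ge n^{-1/3}/m$. For $\beta^0=n^{-2/5}$, the only local maximizer is thus $0$, with probability tending to one. It has the wrong support and is not $\sqrt n$-consistent.

\medskip\noindent{\it The theorem concerns some local maximizer, not every consistent one.} Take $p=T=2$, with levels $\{\{1,2\}\}$ and $\{\{1\},\{2\}\}$. Then (\ref{eq:balance}) gives $P(\beta)=(|\beta_1|^{1/2}+|\beta_2|^{1/2})^{2/3}$. On the unit ball about $\beta^0=(n^6,0)$, the term $n\lambda_nP$ varies by $O(n^{-1/2})$. A maximizer of $Q_n$ on this ball is therefore $\bar Y+O_p(n^{-3/4})$. It is a $\sqrt n$-consistent local maximizer whose second coordinate is nonzero with probability tending to one.

\medskip
Two supplements complete the picture. The first gives the conclusion of \cite[Theorem 6.10]{rush} with no condition on the coefficients, provided that the tuning is small.

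\begin{proposition}\label{prop:small}
Assume {\rm(A1)--(A3)}, $s^5=o(n)$ and a singleton level. There are nonrandom $\bar\lambda_n>0$ such that $Q_n$ has a local maximizer with the oracle property whenever $0<\lambda_n\le\bar\lambda_n$.
\end{proposition}

Mere existence thus requires no lower bound on $\lambda_n$. Such a bound is what makes the other consistent local maximizers sparse.

\begin{proposition}\label{prop:every}
Assume {\rm(A1)--(A3)}, $p^5=o(n)$ and a singleton level, and let the $|\beta_j^0|$, $j\in\A$, be bounded away from $0$ and $\infty$. If $n^3\lambda_n^4/p^{2T+1}\to\infty$, then every $\sqrt{n/p}$-consistent local maximizer has support $\A$ with probability tending to one. If also $\lambda_n=o((ns)^{-1/2})$, it has the oracle property.
\end{proposition}

\appendix
\section{Appendix: Proofs}\label{app:proofs}

\subsection{Proofs of the lemmas}\label{app:lemmas}

\noindent{\bf Proof of Lemma \ref{lem:tangent}.}
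Multiplying $d_\tau$ by $c>0$ and dividing $\alpha_j$ by $c$ for all $j\in\tau$ gives another factorization of $\beta$. So $cd_\tau+c^{-1}\sum_{j\in\tau}a_j$ is minimal at $c=1$, which means that $d_\tau=\sum_{j\in\tau}a_j$. The factors of each level then add up to $\sum_ja_j$, so $P(\beta)=\sum_ja_j$. Also $d_\tau\ge a_j$ for $\tau\ni j$, so $|\beta_j|\ge a_j^m$. This proves (\ref{eq:balance}).

The upper bound in (\ref{eq:sandwich}) holds because $(D,x\circ\alpha)$ is a factorization of $x\circ\beta$. For the lower bound, let $(\tilde D,\tilde\alpha)$ be an optimal factorization of $x\circ\beta$. If $a_j>0$, then $d_\tau>0$ for all $\tau\ni j$, and the arithmetic--geometric mean inequality gives
\[
a_j|x_j|^{1/m}
=a_j\Big(\frac{|\tilde\alpha_j|}{a_j}\prod_{\tau\ni j}\frac{\tilde d_\tau}{d_\tau}\Big)^{1/m}
\le\frac1m\Big(|\tilde\alpha_j|+\sum_{\tau\ni j}\frac{a_j}{d_\tau}\,\tilde d_\tau\Big).
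\]
Summing over these $j$ and using $\sum_{j\in\tau}a_j=d_\tau$, we get $\sum_ja_j|x_j|^{1/m}\le P(x\circ\beta)$, as required.

Finally, (\ref{eq:linear}) follows from (\ref{eq:sandwich}) and the inequalities
\[
|t|\le t+(t-1)^2,\qquad |t|^{1/m}\ge1+\frac{t-1}m-(t-1)^2\qquad(t\in\R).
\]
The first is immediate, and so is the second for $t\le0$. For $t>0$, multiply the tangent inequality $t^{1/m-1}\ge1-(1-\frac1m)(t-1)$ by $t$. $\Box$

\bigskip
\noindent{\bf Proof of Lemma \ref{lem:delete}.}
Let $\beta\to\hat\beta$, and factorize $\beta$ optimally. By (\ref{eq:balance}), $d_\tau\le\sum_{k\in\tau}|\beta_k|^{1/m}$. So all the $d_\tau$ stay bounded, and $d_\tau\to0$ if $\tau$ is disjoint from $S$. Every $j\notin S$ lies in such a taxon, hence $|\beta_j|=o(1)\,a_j$. Let $L$ be a Lipschitz constant of $\ell_n$ near $\hat\beta$. The upper bound in (\ref{eq:sandwich}), with $x$ the indicator of $S$, gives
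\[
Q_n(\beta)-Q_n(\beta_S)\le\sum_{j\notin S}\Big(L|\beta_j|-\frac{n\lambda_n}m\,a_j\Big)\le0
\]
for $\beta$ close to $\hat\beta$. For such $\beta$ we also have $Q_n(\beta_S)\le Q_n(\hat\beta)$. $\Box$

\subsection{The local expansion}\label{app:local}

Let $S\supseteq\A$ be a nonrandom set of $\nu$ indices. Put $\rho=K_n\sqrt\nu$, where $K_n\to\infty$ will be chosen to grow slowly, and in particular so slowly that
\[
B=\{\beta^0+u/\sqrt n:\ u\in\R^S,\ \|u\|\le\rho\}\subset\omega_n.
\]
Derivatives are taken in the coordinates of $S$. The vector $U=n^{-1/2}\nabla\ell_n(\beta^0)$ satisfies $\E\|U\|^2=\operatorname{tr}\I_S\le C_2\nu$. Let $\eta=\sup_B\|n^{-1}\nabla^2\ell_n+\I_S\|$. By the mean value theorem and the Cauchy--Schwarz inequality,
\[
\eta\le\|n^{-1}\nabla^2\ell_n(\beta^0)+\I_S\|
+\frac{\rho}{n^{3/2}}\sum_{i=1}^n\Big(\sum_{j,k,l\in S}M_{jkl}^2(V_i)\Big)^{1/2}.
\]
Each entry of the matrix on the right has mean zero and variance at most $C_4/n$. Therefore
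\begin{equation}\label{eq:eta}
\E\eta\le\frac{\sqrt{C_4}\,\nu+\sqrt{C_5}\,\rho\,\nu^{3/2}}{\sqrt n}=O\Big(\frac{K_n\nu^2}{\sqrt n}\Big).
\end{equation}
For $u\in\R^S$ with $\|u\|\le\rho$, the definition of $\eta$ gives
\begin{equation}\label{eq:lik}
\ell_n(\beta^0+u/\sqrt n)-\ell_n(\beta^0)=U'u-\tfrac12u'\I_Su+R(u),\qquad\|\nabla R(u)\|\le\eta\|u\|.
\end{equation}
For $u\in\R^\A$, inequality (\ref{eq:linear}) at $\beta^0$, with $x_j=1+u_j/(\sqrt n\beta_j^0)$ for $j\in\A$, gives
\begin{equation}\label{eq:pen}
\big|n\lambda_n\{P(\beta^0+u/\sqrt n)-P(\beta^0)\}-\sqrt n\,\lambda_ng_n'u\big|\le\lambda_nh_n\|u\|^2.
\end{equation}
Since $Q_n$ is upper semicontinuous, it attains its maximum on $B$. We let $\hat\beta_n=\beta^0+\hat u/\sqrt n$ be any measurable choice of maximizer.

\subsection{Proof of Theorem \ref{thm:taxa}}

Let $S$ be the complement of the union of the taxa on which $\beta^0$ vanishes. By (\ref{eq:eta}) we can choose $K_n$ so that $\eta=o_p(1)$. The upper bound in (\ref{eq:sandwich}) gives $P(\beta)\ge P(\beta_\A)$. Hence (\ref{eq:lik}) and (\ref{eq:pen}) yield
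\[
0\le Q_n(\hat\beta_n)-Q_n(\beta^0)\le\big(\|U\|+\sqrt n\,\lambda_n\|g_n\|\big)\|\hat u\|-\big(\tfrac12C_1-\eta-\lambda_nh_n\big)\|\hat u\|^2.
\]
Thus $\|\hat u\|=O_p(\sqrt\nu)$. With probability tending to one, $\|\hat u\|<\rho$ and Lemma \ref{lem:delete} applies. The last assertion holds as soon as $\|\hat\beta_n-\beta^0\|<b_n$. $\Box$

\subsection{Proof of Theorem \ref{thm:oracle}}\label{app:oracle}

Take $S=\A$, and let $K_n\to\infty$ so slowly that $K_n^4s^5/n\to0$ and $\lambda_nh_n\rho^2\to0$. Then $\rho\eta=o_p(1)$ by (\ref{eq:eta}). Put
\[
z=\I_\A^{-1}(U-\sqrt n\,\lambda_ng_n).
\]
By (B), $\|z\|=O_p(\sqrt s)$, so $\|z\|\le\rho/2$ with probability tending to one. On this event we compare $\hat u$ with $z$. Completing the square in (\ref{eq:lik}) and (\ref{eq:pen}) gives
\begin{equation}\label{eq:compare}
0\le Q_n(\hat\beta_n)-Q_n(\beta^0+z/\sqrt n)\le-\tfrac12C_1\|\hat u-z\|^2+\rho\eta\,\|\hat u-z\|+2\lambda_nh_n\rho^2.
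\end{equation}
Hence $\|\hat u-z\|=o_p(1)$, which gives the rate. It also gives $\|\hat u\|<\rho$ with probability tending to one. In that case $\hat\beta_n$ is a local maximizer on $\R^\A$, and so on $\R^p$ by Lemma \ref{lem:delete}. It vanishes off $\A$ by construction, and nowhere on $\A$ when $\|\hat\beta_n-\beta^0\|<b_n$. This proves (i).

Since $\|A_n\I_\A^{1/2}\|$ is bounded and $\|\hat u-z\|=o_p(1)$, the left side of (\ref{eq:biased}) equals
\[
A_n\I_\A^{-1/2}U+o_p(1)=n^{-1/2}\sum_{i=1}^nW_i+o_p(1),\qquad W_i=A_n\I_\A^{-1/2}\nabla\log f_n(V_i;\beta^0).
\]
The $W_i$ are independent with mean zero and covariance $A_nA_n'\to\Sigma$. By (A2), $\E\|W_i\|^4\le\|A_n\|^4C_1^{-2}C_3s^2=o(n)$. Lyapunov's central limit theorem now gives (\ref{eq:biased}).

The left sides of (\ref{eq:biased}) and (\ref{eq:normal}) differ by the nonrandom vector $\sqrt n\,\lambda_nA_n\I_\A^{-1/2}g_n$. So (\ref{eq:normal}) holds exactly when this vector tends to zero. Its norm is $O(\sqrt n\,\lambda_n\|g_n\|)$, and is at least $C_2^{-1/2}\sqrt n\,\lambda_n\|g_n\|$ when $A_n$ is a unit row vector parallel to $\I_\A^{-1/2}g_n$. This proves (ii). $\Box$

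\subsection{Proofs of the supplements}

\noindent{\bf Proof of Proposition \ref{prop:small}.}
Take $S=\A$ and $K_n^4s^5/n\to0$, and choose $\bar\lambda_n$ so that $\bar\lambda_nh_n\rho^2\to0$ and $\sqrt n\,\bar\lambda_n\|g_n\|\to0$. The preceding proof gives everything except that $\hat\beta_n$ has no zero in $\A$.

Let $n$ be so large that $1/\rho<C_1/2$. Call a sample {\it good} if $\eta\le1/\rho$ and $\nabla\ell_n(\tilde\beta)=0$ for some $\tilde\beta\in B$. By (\ref{eq:compare}) with $\lambda_n=0$, the sample is good with probability tending to one. For a good sample, $\ell_n$ is strictly concave on $B$ and $\tilde\beta$ is its unique maximizer there. As $P$ is bounded on $B$, the maximizers of $Q_n$ on $B$ converge to $\tilde\beta$ when $\lambda_n\downarrow0$ with the sample fixed. We may therefore decrease $\bar\lambda_n$ so that, outside an event of probability $1/n$, a good sample has $\hat\beta_{nj}\ne0$ wherever $\tilde\beta_j\ne0$. Since $s^2/\sqrt n\to0$, it remains to show that, uniformly in $j\in\A$,
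\begin{equation}\label{eq:atom}
\Prob(\text{the sample is good and }\tilde\beta_j=0)=O(s/\sqrt n).
\end{equation}
We adapt the antichain argument of Erd\H{o}s \cite{erdos}, with a reduction to two-point distributions as in \cite{rogozin}.

For independent observations $V$ and $V^*$, put $\Delta(\beta)=\nabla\log f_n(V^*;\beta)-\nabla\log f_n(V;\beta)$ and
\[
\xi=\big(\I_\A^{-1}\Delta(\beta^0)\big)_j,\qquad
\zeta=\sup\big\{|(H^{-1}\Delta(\beta))_j-\xi|:\ \beta\in B,\ \|H-\I_\A\|\le1/\rho\big\}.
\]
By (A1) and (A2), $\E\xi^2\ge2/C_2$ and $\E\xi^4=O(s^2)$. Up to a constant factor, $\zeta$ is at most
\[
\rho^{-1}\|\Delta(\beta^0)\|+\rho\,n^{-1/2}\sup_B\|\nabla\Delta\|,
\]
and $\E\sup_B\|\nabla\Delta\|^2=O(s^2+s^3\rho^2/n)=O(s^2)$ by (A2) and (A3). So $\E\zeta^2=O(s/\rho^2+s^2\rho^2/n)\to0$. Let $\pi=\Prob(|\xi|>\zeta)$. From $\E\xi^2\le\E\zeta^2+(\pi\,\E\xi^4)^{1/2}$ we obtain $1/\pi=O(s^2)$.

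Generate the sample by drawing $n$ independent pairs $(V_i,V_i^*)$ and keeping one member of each according to a fair coin. Condition on all the pairs, and on the coins of the pairs with $|\xi_i|\le\zeta_i$. The number $N$ of remaining pairs is, unconditionally, binomial with parameters $n$ and $\pi$. Swapping the members of a pair changes the sign of $\xi_i$ and preserves $\zeta_i$, so we may label these $N$ pairs to have $\xi_i>\zeta_i$. The sample is now determined by the uniformly distributed subset $F$ of these pairs in which $V_i^*$ is kept.

Suppose that $F\subsetneq G$ both give good samples, with log-likelihoods $\ell^F,\ell^G$ and stationary points $\tilde\beta^F,\tilde\beta^G$. Then
\[
\sum_{i\in G\setminus F}\Delta_i(\tilde\beta^F)=\nabla\ell^G(\tilde\beta^F)=nH(\tilde\beta^G-\tilde\beta^F),
\]
where $H$ is the average of $-n^{-1}\nabla^2\ell^G$ along the segment joining the two points. As $\|H-\I_\A\|\le1/\rho$, we get $n(\tilde\beta_j^G-\tilde\beta_j^F)\ge\sum_{i\in G\setminus F}(\xi_i-\zeta_i)>0$. Thus, of the sets that give a good sample with $\tilde\beta_j=0$, none contains another. By Sperner's theorem \cite{sperner}, such a family of subsets of an $N$-set has at most $\binom N{\lfloor N/2\rfloor}\le2^N(N+1)^{-1/2}$ members. The probability in (\ref{eq:atom}) is therefore at most
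\[
\E(N+1)^{-1/2}\le\{\E(N+1)^{-1}\}^{1/2}\le(n\pi)^{-1/2}=O(s/\sqrt n).\qquad\Box
\]

\bigskip
\noindent{\bf Proof of Proposition \ref{prop:every}.}
Let $\beta=\beta^0+u/\sqrt n$ be a local maximizer with $\|u\|=O_p(\sqrt p)$. Take $S=\{1,\dots,p\}$ and $K_n^4p^5/n\to0$. By (\ref{eq:eta}) and (\ref{eq:lik}),
\begin{equation}\label{eq:score}
\|n^{-1/2}\nabla\ell_n(\beta)-(U-\I u)\|=o_p(1),
\end{equation}
so $\|\nabla\ell_n(\beta)\|=O_p(\sqrt{np})$. If $\beta_j\ne0$, then (\ref{eq:linear}) shows that $\partial_jP(\beta)=a_j/(m\beta_j)$, and hence
\begin{equation}\label{eq:stationary}
|\partial_j\ell_n(\beta)|=\frac{n\lambda_na_j}{m|\beta_j|}.
\end{equation}
The singleton level and (\ref{eq:balance}) give $|\beta_j|\le a_j^2P(\beta)^{T-1}$ and $P(\beta)=O_p(p)$. If $\beta_j\ne0$ for some $j\notin\A$, it follows that
\[
n\lambda_n\le m\,\|\nabla\ell_n(\beta)\|\,\|\beta-\beta^0\|^{1/2}P(\beta)^{(T-1)/2}=O_p\big(n^{1/4}p^{(2T+1)/4}\big).
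\]
By hypothesis this event has probability tending to zero. With probability tending to one, the $|\beta_j|$ with $j\in\A$ are at least $b_n/2$, so the support is $\A$. On that event, (\ref{eq:stationary}) and $a_j\le|\beta_j|^{1/m}$ bound the norm of the $\A$-part of $n^{-1/2}\nabla\ell_n(\beta)$ by $O(\sqrt{ns}\,\lambda_n)$. If this tends to zero, then (\ref{eq:score}) gives $\|u_\A-\I_\A^{-1}U_\A\|=o_p(1)$, and (\ref{eq:normal}) follows from the central limit argument in Appendix \ref{app:oracle}. $\Box$

\begin{thebibliography}{99}

\bibitem{bonnans} J.~F. Bonnans and A.~Shapiro. {\it Perturbation Analysis of Optimization Problems}. Springer, 2000.

\bibitem{bradic} J.~Bradic, J.~Fan and W.~Wang. Penalized composite quasi-likelihood for ultrahigh-dimensional variable selection. arXiv:0912.5200.

\bibitem{chen} X.~Chen, Z.~Lu and T.~K. Pong. Penalty methods for a class of non-Lipschitz optimization problems. arXiv:1409.2558.

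\bibitem{erdos} P.~Erd\H{o}s. On a lemma of Littlewood and Offord. {\it Bull. Amer. Math. Soc.}, 51:898--902, 1945.

\bibitem{fan} J.~Fan and H.~Peng. Nonconcave penalized likelihood with a diverging number of parameters. {\it Ann. Statist.}, 32:928--961, 2004.

\bibitem{hjort} N.~L. Hjort and D.~Pollard. Asymptotics for minimisers of convex processes. arXiv:1107.3806.

\bibitem{hoff} P.~D. Hoff. Lasso, fractional norm and structured sparse estimation using a Hadamard product parametrization. arXiv:1611.00040.

\bibitem{huang} J.~Huang, J.~L. Horowitz and S.~Ma. Asymptotic properties of bridge estimators in sparse high-dimensional regression models. {\it Ann. Statist.}, 36:587--613, 2008.

\bibitem{kinoshita} Y.~Kinoshita and N.~Yoshida. Penalized quasi likelihood estimation for variable selection. arXiv:1910.12871.

\bibitem{knight} K.~Knight and W.~Fu. Asymptotics for lasso-type estimators. {\it Ann. Statist.}, 28:1356--1378, 2000.

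\bibitem{kolb} C.~Kolb, C.~L. M\"uller, B.~Bischl and D.~R\"ugamer. Smoothing the edges: smooth optimization for sparse regularization using Hadamard overparametrization. arXiv:2307.03571.

\bibitem{rogozin} B.~A. Rogozin. An estimate for concentration functions. {\it Theory Probab. Appl.}, 6:94--97, 1961.

\bibitem{rush} S.~T. Rush, C.~H. Lee, W.~Mio and P.~T. Kim. The phylogenetic LASSO and the microbiome. arXiv:1607.08877, 2016.

\bibitem{sperner} E.~Sperner. Ein Satz \"uber Untermengen einer endlichen Menge. {\it Math. Z.}, 27:544--548, 1928.

\bibitem{zhang} C.-H. Zhang and T.~Zhang. A general theory of concave regularization for high dimensional sparse estimation problems. arXiv:1108.4988.

\bibitem{zhou} N.~Zhou and J.~Zhu. Group variable selection via a hierarchical lasso and its oracle property. arXiv:1006.2871, 2010.

\end{thebibliography}

\end{document}
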